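\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rel}{rel}

\begin{document}
\begin{frontmatter}

\title{Sharp sure screening thresholds for multivariate rank distance correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Screening by multivariate rank distance correlation (MrDc-SIS) orders $d$-dimensional predictors by their dependence with a $q$-dimensional response. Zhao and Fu stated that a predictor with score of order $n^{-\kappa}$, $\kappa<1/2$, is missed with probability $O(\exp(-c_1n^{1-2\kappa-2\gamma}))$, where $\gamma>0$. In this article, we replace the exponent by $n^{1-\kappa}$, which no procedure can improve. For scalar variables this holds for all $\kappa<1$ with no new assumption. For vectors it holds for $\kappa<\min\{1,2/\max(d,q)\}$ under an upper bound on the densities and a moment condition, without any smoothness of the rank maps, and this threshold is sharp. It also holds for all $\kappa<1$, in every dimension and without moments, if the marginals lie in a compact family and the scores are comparable to the squared Hellinger distances from independence. Some such assumption is needed for vectors: under absolute continuity alone, the earlier statement fails, and no procedure can uniformly detect even a score of constant size.
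\end{abstract}

\end{frontmatter}

\section{Introduction}

When the number $p$ of predictors grows exponentially with the sample size $n$, it is customary to rank them by a marginal dependence score and to discard most of them before fitting a model. Fan and Lv \cite{FL} introduced this idea for the Pearson correlation. They asked for the sure screening property, namely that all active predictors be retained with probability tending to one. Li, Zhong and Zhu \cite{LZZ} obtained it for the distance correlation \cite{SRB} under tail conditions. Ball correlation \cite{Pan} and projection correlation \cite{Liu} dispense with these conditions. In these works the active scores are at least of order $n^{-\kappa}$ with $\kappa<1/2$, and the exponent in the failure probability is at best $n^{1-2\kappa}$. The recent copula divergence screening of Cheng, Li and Ke \cite{CLK} has a guarantee of the same form for scalar variables.

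Zhao and Fu \cite{ZF} proposed MrDc-SIS, which applies the distance correlation to the optimal transport ranks of Deb and Sen \cite{DS}. Their Theorem~1 assumes only absolutely continuous marginals and the signal condition above. It states that the set $\cD$ of $s_n$ active predictors and the selected set $\hat\cD$ satisfy
\begin{equation}\label{old}
\Pr(\cD\subseteq\hat\cD)\ge 1-O\big(s_n\exp(-c_1n^{1-2(\kappa+\gamma)})\big),\qquad 0<\gamma<1/2-\kappa .
\end{equation}
The proof passes from empirical to population ranks through an almost sure limit, which has no rate and is not uniform over the predictors. The error made in this step turns out to decide which signals MrDc-SIS can find.

Rates for empirical ranks and transport maps are known under regularity assumptions on the population map \cite{GS,DGS,Man}. Without them, Cazelles, Pauwels and Portales \cite{CPP} obtain the $L^1$ rate $n^{-1/(4m)}$ in dimension $m\ge3$ for compactly supported laws. M\'erigot \cite{Mer} and Ruan \cite{Ruan} give sharp bounds for the $L^2$ error of a coupling in terms of its excess cost. Shi, Hallin, Drton and Han \cite{SHDH} study the limiting power of related rank tests along contiguous alternatives. Screening calls for exponential bounds on the score that are uniform over the alternatives, and these works do not supply them.

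In this article, we prove such bounds for the unmodified procedure. Let $\bar d=\max(d,q)$, where $d$ and $q$ are the dimensions of a predictor and of the response. Specifically, we obtain the following results. 1) The exponent in \eqref{old} improves to $n^{1-\kappa}$ for all $\kappa<\min(1,2/\bar d)$. Scalar variables need no new assumption, and vectors need a density bound and a moment. 2) In every dimension and without moments, the same exponent holds for all $\kappa<1$ under a compactness condition and a Hellinger condition. 3) The exponent is optimal among all procedures, and the threshold $2/\bar d$ is optimal for MrDc-SIS. 4) For $\bar d\ge2$, additional assumptions cannot be avoided, because \eqref{old} is false in its stated generality.

Section~2 recalls the method and states the theorems. Section~3 describes the three examples that show their sharpness, and Section~4 discusses what remains open. All proofs are in the appendix.

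\section{Methods}

\subsection{Multivariate rank}

Let $\lambda$ be the uniform law on $Q=[0,1]^m$, and let $X\in\R^m$ be absolutely continuous. By McCann's theorem \cite{Mc}, there is an almost surely unique gradient $R$ of a convex function such that $U=R(X)\sim\lambda$. We call $U$ the rank of $X$.

Fix a grid $h_1,\dots,h_n$ with empirical measure $\nu_n$. For $m=1$ take $h_i=i/n$. For $m\ge2$ take distinct points of $Q$ such that
\begin{equation}\label{disc}
|\nu_n(B)-\lambda(B)|\le\Lambda(\log n)^m/n\quad\text{for all axis-parallel boxes }B\subseteq Q .
\end{equation}
The Sobol' sequence used in \cite{ZF} and the Halton sequence have this property \cite{Nie}. The empirical ranks of a sample $X_1,\dots,X_n$ are $\hat U_i=h_{\sigma(i)}$, where $\sigma$ is the almost surely unique permutation that maximizes $\sum_i\langle X_i,h_{\sigma(i)}\rangle$. Neither rank changes under the standardization $x\mapsto ax+b$ with $a>0$.

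\subsection{Multivariate rank distance correlation}

We use the representation of distance covariance by half-spaces; see Lyons \cite{Ly}. Give $S^{m-1}\times[-\sqrt m,\sqrt m]$ the uniform probability measure. For $u\in Q$, define an element of the corresponding $L^2$ space by
\[
\Phi(u)(\theta,s)=\one\{\langle\theta,u\rangle\le s\}.
\]
Then $\|\Phi(u)-\Phi(u')\|^2=k_m\|u-u'\|$ for a constant $k_m>0$. For ranks $U$ and $V$ of $X\in\R^d$ and $Y\in\R^q$, put
\[
\Gamma(U,V)=E[\Phi(U)\otimes\Phi(V)]-E\Phi(U)\otimes E\Phi(V).
\]
Expanding the square shows that $\|\Gamma(U,V)\|^2$ is $k_dk_q/4$ times the squared distance covariance of $U$ and $V$. Hence
\[
\mathrm{MrDc}^2(X,Y)=\frac{\|\Gamma(U,V)\|^2}{\|\Gamma(U,U)\|\,\|\Gamma(V,V)\|}\in[0,1].
\]
The estimator $\widehat{\mathrm{MrDc}}{}^2$ of \cite{ZF} is the same expression for the empirical law of the pairs $(\hat U_i,\hat V_i)$.

\subsection{Independence screening procedure}

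We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, where each $X_j\in\R^d$ and $Y\in\R^q$ is absolutely continuous. The dimensions $d$ and $q$ are fixed, while $p$ and the joint law may vary with $n$. Let $\cD$ be the set of $j$ such that the conditional law of $Y$ given all predictors depends on $X_j$. Let $\cI$ be its complement and $s_n=|\cD|$. The scores and the selected set are
\[
\omega_j=\mathrm{MrDc}^2(X_j,Y),\qquad \hat\omega_j=\widehat{\mathrm{MrDc}}{}^2(X_j,Y),\qquad \hat\cD=\{j:\hat\omega_j\ge cn^{-\kappa}\}.
\]

\subsection{Theoretical properties}

The signal condition is that of \cite{ZF}, with the range of $\kappa$ doubled.

\begin{condition}[Minimum signal strength]
For some $c>0$ and $0\le\kappa<1$, $\min_{j\in\cD}\omega_j\ge2cn^{-\kappa}$.
\end{condition}

Let $H_j^2=\int(\sqrt{dP}-\sqrt{dP_0})^2$, where $P$ is the law of $(X_j,Y)$ and $P_0$ is the product of its marginals. The two parts of the next condition are alternatives. Their constants and the sets $\mathcal C_m$ do not depend on $j$ or $n$, and each variable may first be standardized.

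\begin{condition}[Regularity at the index $j$]\leavevmode
\begin{enumerate}
\item[(a)] Each of $X_j$ and $Y$ whose dimension $m$ is at least $2$ has a density $f$ such that, for some $\beta>0$ and $K<\infty$,
\[
f(x)\le K(1+\|x\|)^{-m-2\beta},\qquad \int\|x\|^{m+2\beta}f(x)\,dx\le K .
\]
\item[(b)] Each of $X_j$ and $Y$ whose dimension $m$ is at least $2$ has its law in a weakly compact set $\mathcal C_m$ of absolutely continuous laws. Moreover, $H_j^2\le A\omega_j$ for some $A<\infty$.
\end{enumerate}
\end{condition}

\begin{remark}
Condition 2(a) is empty if $d=q=1$. It allows discontinuous densities and disconnected supports, and it covers multivariate $t$ laws with more than $m$ degrees of freedom.

In Condition 2(b), $\mathcal C_m$ may be any finite family, or the set of all densities below one integrable function. Thus the tails may be arbitrarily heavy. If Condition~1 holds with $\kappa=0$, the inequality $H_j^2\le A\omega_j$ is automatic on $\cD$. It also holds near independence in any one-parameter family with fixed marginals that is differentiable in quadratic mean with nonzero score. Indeed, $\Gamma$ is then a bounded injective linear function of $P-P_0$, so both $H_j$ and $\omega_j^{1/2}$ have the exact order of the parameter.
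\end{remark}

Put $\delta_{n,1}=n^{-1/2}$ and $\delta_{n,m}=n^{-1/m}(\log n)^3$ for $m\ge2$. Below, $C$ and $c_1$ are positive constants that depend only on $d$, $q$, $\Lambda$ and the quantities in the conditions assumed.

\begin{theorem}[Sure screening]\label{t1}\leavevmode
\begin{enumerate}
\item[(a)] If Condition 2(a) holds at $j$, then for all $t\ge1$,
\begin{equation}\label{deva}
\Pr\Big\{|\hat\omega_j^{1/2}-\omega_j^{1/2}|>C\big(\delta_{n,\bar d}+\sqrt{t/n}\big)\Big\}\le Ce^{-t}.
\end{equation}
\item[(b)] If Condition 2(b) holds at $j$, then for each $\epsilon>0$ there are $C_\epsilon,c_\epsilon>0$, free of $j$ and $n$, such that for $1\le t\le c_\epsilon n$,
\begin{equation}\label{devb}
\Pr\Big\{|\hat\omega_j^{1/2}-\omega_j^{1/2}|>\epsilon\,\omega_j^{1/2}+C_\epsilon\sqrt{t/n}\Big\}\le C_\epsilon e^{-t}.
\end{equation}
\item[(c)] Assume Condition 1. Suppose either that Condition 2(a) holds on $\cD$ and $\kappa<2/\bar d$, or that Condition 2(b) holds on $\cD$. Then
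\begin{equation}\label{sure}
\Pr(\cD\subseteq\hat\cD)\ge1-Cs_n\exp(-c_1n^{1-\kappa}).
\end{equation}
\end{enumerate}
\end{theorem}

Since $|\hat\omega_j-\omega_j|\le2|\hat\omega_j^{1/2}-\omega_j^{1/2}|$, inequality \eqref{deva} also gives the bound of \cite{ZF} for $\max_j|\hat\omega_j-\omega_j|$ with $\gamma=0$, provided that Condition 2(a) holds for all $j$ and $\kappa<\min(1/2,1/\bar d)$. Concentration on the square-root scale is familiar for kernel statistics of independent observations \cite{Gre}. The difficulty here is to show that it survives the optimal assignment.

A predictor that is independent of $Y$ needs no regularity. For large $n$ it satisfies
\begin{equation}\label{null}
\Pr(\hat\omega_j>Ct/n)\le e^{-t},\qquad t\ge1 .
\end{equation}

\begin{theorem}[Selection and rank consistency]\label{t2}
Assume the hypotheses of Theorem~\ref{t1}(c), with the chosen part of Condition~2 holding at every $j$ for which $X_j$ is not independent of $Y$. If $\max_{j\in\cI}\omega_j\le cn^{-\kappa}/2$, then
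\[
\Pr(\hat\cD=\cD)\ge1-Cp\exp(-c_1n^{1-\kappa}).
\]
In the case of Condition 2(a), suppose instead that $\min_{\cD}\omega_j^{1/2}-\max_{\cI}\omega_j^{1/2}\ge(cn^{-\kappa})^{1/2}$. Then the same lower bound holds for $\Pr(\min_{\cD}\hat\omega_j>\max_{\cI}\hat\omega_j)$.
\end{theorem}

The admissible dimension is therefore $\log p=o(n^{1-\kappa})$, compared with $\log p=o(n^{1-2\kappa})$ in \cite{ZF}. The next theorem concerns the exponent, the range of $\kappa$, and the need for Condition~2, in this order.

\begin{theorem}[Optimality]\label{t3}\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\kappa<1$, $c>0$, and let $n$ be large. Let $\tilde\cD$ be any selection rule with $E|\tilde\cD|\le k<p$ when all variables are independent and uniform. Then there is a law with $s_n=1$ that satisfies Conditions 1, 2(a) and 2(b) on $\cD$, and under which
\[
\Pr(\cD\not\subseteq\tilde\cD)\ge(1-k/p)^2e^{-Cn^{1-\kappa}},\qquad \Pr(\cD\subseteq\tilde\cD)\le(k/p)^{1/2}e^{Cn^{1-\kappa}}.
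\]
\item[(b)] Let $2/\bar d<\kappa<1$ and $c>0$. There are laws of $(X,Y)$, one for each large $n$, whose marginal densities lie between $1/2$ and $3/2$ on the unit cubes, such that $\omega\ge2cn^{-\kappa}$ and $n^\kappa\hat\omega\to0$ in probability. If $\min(d,q)=1$, then even $\hat\omega=O_P(1/n)$, as under independence.
\item[(c)] Let $\bar d\ge2$. There is $\omega_0>0$ with the following property. For every $n$, every $\epsilon>0$ and every event $S$ determined by $n$ observations of $(X,Y)$, some absolutely continuous law $P$ with bounded support has
\[
\omega=\omega_0\qquad\text{and}\qquad P^{n}(S)\le P_0^{n}(S)+\epsilon,
\]
where $P_0$ is the product of the marginals of $P$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $c\le\omega_0/2$ and $S=\{\hat\omega\ge cn^{-\kappa}\}$ in part (c). By \eqref{null}, no bound of the form \eqref{old} holds uniformly over absolutely continuous laws, even for $\kappa=0$. By part (b), it fails for $\bar d\ge5$ and $2/\bar d<\kappa<1/2$ even when the densities are bounded above and below.

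If $d\ge2$, it does not help to let the constants depend on the law. The response in part (c) is then always uniform. Let $X_1,X_2,\dots$ be conditionally independent given $Y$, with $(X_j,Y)$ distributed as in part (c) for $n=j$ and $\epsilon=1/j$, and take $p=n$. Each $X_j$ multiplies the conditional odds of $\{Y_1>1/2\}$ by $3$ or $1/3$ (see Example~\ref{ex3}), so it is active. All scores equal $\omega_0$, and yet $\Pr(n\in\hat\cD)\to0$.
\end{remark}

\subsection{The choice of a threshold}

The constants $c$ and $\kappa$ need not be known. Fix $a\le1/e$ and retain $j$ when $\hat\omega_j>C\log(p/a)/n$, where $C$ is the distribution-free constant in \eqref{null}. With probability at least $1-a$, no predictor independent of $Y$ is retained. If $\log p=o(n^{1-\kappa})$, this threshold is eventually below $cn^{-\kappa}$, so \eqref{sure} applies to this rule as well.

\section{Examples}

The following examples give the three parts of Theorem~\ref{t3}. Write $\sg(t)=\sign(t-1/2)$. The score is symmetric in its arguments, so we assume $d\ge q$ in the last two examples.

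\begin{example}[A weak signal]\label{ex1}
Let $(X,Y)$ have density $1+\vartheta\sg(x_1)\sg(y_1)$ on $[0,1]^{d+q}$. Both rank maps are the identity. Hence $\omega=\omega_*\vartheta^2$ for a constant $\omega_*=\omega_*(d,q)>0$, while $H^2\le\vartheta^2$.
\end{example}

\begin{example}[A signal below the resolution of the grid]\label{ex2}
Divide $[0,1]^d$ into $N=r^{-d}$ cubic cells of side $r$. In the cell with center $z_k$, write $x=z_k+r\xi$. The sets $A_0=\{\|\xi\|\le1/4\}$ and $A_1=\{1/4<\|\xi\|\le2^{1/d}/4\}$ have equal volume. Given $a_k\in[0,1/2]$ and $b_k\in\{-1,1\}$, let $(X,Y)$ have density
\[
f(x)+b_k\one_{A_0}(\xi)\sign(\xi_1)\sg(y_1),\qquad f(x)=1+a_k(\one_{A_0}-\one_{A_1})(\xi),\qquad y\in[0,1]^q .
\]
The density is linear in $a_k$, but the rank map involves $(1+a_k)^{1/d}$. We shall choose $b_k$ correlated with this function and uncorrelated with all polynomials in $a_k$ of low degree. This is the moment matching device of \cite{LNS}.
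\end{example}

\begin{example}[A coordinate of the rank that cannot be learned]\label{ex3}
Let $(U,Y)$ have density $1+\frac12\sg(u_2)\sg(y_1)$ on $[0,1]^{d+q}$. For $a>0$ and $\zeta_1,\dots,\zeta_N\in[0,1]^d$, put $X=\nabla\varphi(U)$, where
\[
\varphi(u)=\max_{1\le k\le N}\Big\{\frac{ku_1}{N}-\frac{k(k-1)}{2N^2}+a\langle\zeta_k,u\rangle\Big\}+\frac{a^2}{2}\|u\|^2 .
\]
The vector $X$ determines $U$. A small sample cannot recover the second coordinate of $U$, because the offsets $\zeta_k$ are unknown. A related impossibility theorem for $L^2$ separation is due to Berrett, Kontoyiannis and Samworth \cite{BKS}.
\end{example}

\section{Discussion}

For $\bar d\le2$, MrDc-SIS attains the optimal screening exponent for every $\kappa<1$ under Condition 2(a). For $\bar d\ge3$ it does so up to $\kappa=2/\bar d$, and beyond this point it can miss an active predictor with probability tending to one. The law that causes the failure oscillates on a scale finer than the grid. Condition 2(b) excludes this behavior and restores the full range.

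We have not settled the boundary case $\kappa=2/\bar d$ or optimized the logarithm in $\delta_{n,m}$. We also do not know the weakest tail assumption under which \eqref{deva} holds. For Cauchy vectors, only the guarantees under Condition 2(b) apply.

\section*{Appendix}

We drop the index $j$. From now on $(X_i,Y_i)$, $i\le n$, are independent observations of one pair with law $P$, and $(U_i,V_i)$ are their population ranks. In the upper bounds we may assume that $n$ is large, since the scores lie in $[0,1]$.

Write $\Gamma=\Gamma(U,V)$. Let $\tilde\Gamma$ and $\hat\Gamma$ be its versions for the empirical laws of $(U_i,V_i)$ and $(\hat U_i,\hat V_i)$. Define
\[
g_i=\Phi(\hat U_i)-\Phi(U_i),\qquad \bar g=\frac1n\sum_i|g_i|,\qquad e_X=\|\bar g\|,
\]
and define $g_i'$ and $e_Y$ in the same way from the $Y_i$. Thus $\bar g(\theta,s)$ is the fraction of observations whose two ranks are separated by a given hyperplane. Since $g_i$ takes the values $0$ and $\pm1$,
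\begin{equation}\label{ee}
e_X^2\le\frac1n\sum_i\|g_i\|^2=\frac{k_d}{n}\sum_i\|\hat U_i-U_i\|\le e_X\le1 .
\end{equation}
We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form $\Pr(\sup|F_n-F|>x)\le2e^{-2nx^2}$ \cite{Mas}. The first lemma follows Maurey's martingale argument \cite{Mau}.

\begin{lemma}\label{perm}
Let $x_i$ and $y_i$, $i\le k$, be vectors in Hilbert spaces, with $\|y_i\|\le1$ and $a^2=\sum\|x_i\|^2$. For a uniform permutation $\tau$, put
\[
Z=\Big\|\sum_ix_i\otimes y_{\tau(i)}-\frac1k\Big(\sum_ix_i\Big)\otimes\Big(\sum_iy_i\Big)\Big\| .
\]
Then $EZ^2\le2a^2$, and $\Pr(Z>8a\sqrt t)\le e^{-t}$ for $t\ge1$.
\end{lemma}

\begin{proof}
Let $k\ge2$ and $v=k^{-1}\sum\|y_i-\bar y\|^2\le1$. For $i\ne l$ we have $E\langle y_{\tau(i)}-\bar y,y_{\tau(l)}-\bar y\rangle=-v/(k-1)$. Hence $EZ^2=va^2-v(\|\sum x_i\|^2-a^2)/(k-1)\le2a^2$.

Order the $x_i$ by decreasing norm and reveal $\tau(1),\tau(2),\dots$ in turn. Exchanging $\tau(i)$ with a later value changes $Z$ by at most $4\|x_i\|$, which therefore bounds the $i$th martingale difference. Azuma's inequality gives $\Pr(Z>EZ+a\sqrt{32t})\le e^{-t}$.
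\end{proof}

\begin{lemma}\label{red}
Let $e=e_X+e_Y$. For $t\ge1$, with probability at least $1-4\exp(-t)$,
\[
\|\hat\Gamma-\Gamma\|\le C\sqrt{t/n}+\min\{e,\;CH\sqrt e\}.
\]
\end{lemma}

\begin{proof}
The tensor $\tilde\Gamma$ is formed from three averages of independent vectors of norm at most one. Thus $E\|\tilde\Gamma-\Gamma\|\le3/\sqrt n$. By the bounded differences inequality, $\|\tilde\Gamma-\Gamma\|\le C\sqrt{t/n}$ with probability at least $1-\exp(-t)$.

Let $x_i$ and $y_i$ be $\Phi(U_i)$ and $\Phi(\hat V_i)$, each centered at its sample mean. Then
\[
\hat\Gamma-\tilde\Gamma=S+S',\qquad S=\frac1n\sum_ig_i\otimes y_i,\qquad S'=\frac1n\sum_ix_i\otimes g_i' .
\]
Since $|x_i|,|y_i|\le1$ pointwise, $\|S\|\le e_X$ and $\|S'\|\le e_Y$. This proves the first bound, and also the second if $H^2\ge1/8$.

Suppose that $H^2<1/8$, and let $G=\{dP\le4\,dP_0\}$. Off $G$ we have $\sqrt{dP}-\sqrt{dP_0}\ge\sqrt{dP}/2$. Therefore $P(G^c)\le4H^2\le1/2$ and $P_0(G^c)\le H^2$. On $G$ the likelihood ratio $L$ satisfies $(L-1)^2\le9(\sqrt L-1)^2$, so $\int(L\one_G-1)^2dP_0\le10H^2$. It follows that $P_1=P(\cdot\mid G)$ has $\chi^2(P_1,P_0)\le40H^2$. By Cauchy--Schwarz, every event $F$ satisfies
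\begin{equation}\label{com}
P_1^k(F)^2\le\exp(40nH^2)\,P_0^k(F),\qquad k\le n .
\end{equation}

Let $I=\{i:(X_i,Y_i)\notin G\}$. Since $E\exp|I|\le\exp(8nH^2)$, we have $|I|\le8nH^2+t$ with probability at least $1-\exp(-t)$. Condition on $I$ and on the observations in $I$. The other $k=n-|I|$ observations have law $P_1^k$.

Suppose for the moment that they have law $P_0^k$, with the population rank maps unchanged. Given all the $X_i$ and the unordered set $\{Y_i:i\notin I\}$, the $g_i$ are fixed and the $y_i$, $i\notin I$, are uniformly permuted. By \eqref{ee}, $\sum\|g_i\|^2\le ne_X$. Since $\sum_iy_i=0$, we also have $\|\sum_{i\notin I}y_i\|\le\min(k,|I|)\le\sqrt{k|I|}$. Consequently
\[
\Big\|\sum_{i\in I}g_i\otimes y_i\Big\|\le\sqrt{|I|ne_X},\qquad \frac1k\Big\|\sum_{i\notin I}g_i\Big\|\,\Big\|\sum_{i\notin I}y_i\Big\|\le\sqrt{|I|ne_X}.
\]
Lemma~\ref{perm} with $t'=40nH^2+2t$ now gives $\|S\|\le C\sqrt{e_X(|I|+t')/n}$, except with probability $\exp(-t')$. By \eqref{com}, the exceptional probability under the true law is at most $\exp(-t)$. The same argument with $X$ and $Y$ interchanged bounds $S'$.
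\end{proof}

The next lemma makes the consistency argument of \cite[Theorem 2.1]{DS} uniform.

\begin{lemma}\label{cpt}
Let $\mathcal C$ be a weakly compact set of absolutely continuous laws. For every $\eta>0$ there are $C,c'>0$ such that $\Pr(e_X>\eta)\le Ce^{-c'n}$ whenever the law of $X$ is in $\mathcal C$.
\end{lemma}

\begin{proof}
We claim that some $\zeta>0$ has the following property. If $X\sim\mu\in\mathcal C$ and the empirical measures of $(X_i)$, $(U_i)$ and $(h_i)$ are within $\zeta$ of $\mu$, $\lambda$ and $\lambda$ in the bounded Lipschitz metric, then $e_X\le\eta$.

Otherwise there is a sequence of counterexamples with $\zeta\to0$. The empirical measures of their triples $(X_i,U_i,\hat U_i)$ are tight. A subsequence converges to the law of a triple $(X,U,U')$, where the law of $X$ is in $\mathcal C$ and $U,U'\sim\lambda$. Cyclical monotonicity of supports passes to weak limits, so it holds for $(X,U)$ and for $(X,U')$. By Rockafellar's theorem and absolute continuity, $U$ and $U'$ are both gradients of convex functions evaluated at $X$. They coincide by uniqueness \cite{Mc}. This contradicts the bound $k_dE\|U-U'\|\ge\eta^2$, which follows from \eqref{ee}.

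The expected bounded Lipschitz distance between a law and its empirical measure tends to zero uniformly over a tight family. One observation changes this distance by at most $2/n$. Since $\nu_n\to\lambda$, the bounded differences inequality completes the proof.
\end{proof}

In Lemmas~\ref{gap}--\ref{conc}, $X\in\R^m$ with $m\ge2$ satisfies the bounds of Condition 2(a). Let $\varphi$ be the convex conjugate of a potential of $R$. Then $X=\nabla\varphi(U)$ almost surely, so $\int_Q\|\nabla\varphi\|^{m+2\beta}\le K$. By Morrey's inequality, $\varphi$ extends continuously from the open cube to $Q$, with oscillation at most $C$. Set $\varphi=+\infty$ off $Q$, and let $\psi=\varphi^*$. Then $\psi$ is finite on $\R^m$, and $U=\nabla\psi(X)$ almost surely.

At points $u$ where $\varphi$ is differentiable, define
\[
D(u,v)=\varphi(v)-\varphi(u)-\langle\nabla\varphi(u),v-u\rangle\in[0,\infty],\qquad \bar D=\min(D,1).
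\]
For $v\in Q$ we have $D(U,v)=\psi(X)+\varphi(v)-\langle X,v\rangle\le C(1+\|X\|)$. Finally, put
\[
T=T(U_1,\dots,U_n)=\min_\tau\frac1n\sum_i\bar D(U_i,h_{\tau(i)}),
\]
where $\tau$ runs over all permutations. The Fenchel gap $D$ is also the starting point of \cite{CPP,Ruan}. Here we truncate it and compare it directly with the half-space error.

\begin{lemma}\label{gap}
With probability at least $1-3e^{-t}$, we have $e_X^2\le CT+2t/n$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Write $D_{ik}=D(U_i,h_k)$. The permutation $\sigma$ minimizes $\sum_iD_{i\sigma(i)}$. By linear programming duality there are numbers $b_k$, with $\max_kb_k=0$, such that
\[
b_{\sigma(i)}-b_k\ge D_{i\sigma(i)}-D_{ik}\qquad\text{for all }i,k .
\]
Fix $L\ge1$ and a permutation $\tau$. Choose $M=CL\ge1$ so that $D_{ik}\le M$ whenever $\|X_i\|\le L$, and put $\tilde b_k=\max(b_k,-M)$.

For every $i$ we have $\tilde b_{\sigma(i)}-\tilde b_{\tau(i)}\ge-\min(D_{i\tau(i)},M)$. If $\|X_i\|\le L$, then taking $k$ with $b_k=0$ gives $b_{\sigma(i)}+M\ge D_{i\sigma(i)}\ge0$. In that case
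\[
\tilde b_{\sigma(i)}-\tilde b_{\tau(i)}=\min\{b_{\sigma(i)}-b_{\tau(i)},\,b_{\sigma(i)}+M\}\ge D_{i\sigma(i)}-\min(D_{i\tau(i)},M).
\]
The differences $\tilde b_{\sigma(i)}-\tilde b_{\tau(i)}$ sum to zero over all $i$. Minimizing over $\tau$ gives $n^{-1}\sum_{\|X_i\|\le L}D_{i\sigma(i)}\le CLT$. With $w(x)=(1+\|x\|)^{-1-\beta}$, summation over dyadic values of $L$ yields
\begin{equation}\label{wt}
\frac1n\sum_iw(X_i)D(U_i,\hat U_i)\le CT .
\end{equation}

\emph{Step 2: the cost of crossing a hyperplane.} Fix $\theta$, let $\psi_x(r)=\psi(x+r\theta)$, and put
\[
\ell_{\theta,s}(x)=\inf\{|r|:s\in\partial\psi_x(r)\}\in[0,\infty].
\]
Let $v\in Q$, $s_0=\langle\theta,U\rangle=\psi_X'(0)$ and $s_1=\langle\theta,v\rangle$. Fenchel's inequality gives $D(U,v)\ge rs_1-\psi_X(r)+\psi_X(0)$ for all $r$. If $s_1>s_0$, the supremum over $r\ge0$ equals
\[
\int_0^\infty(s_1-\psi_X'(r))_+\,dr=\int_{s_0}^{s_1}\ell_{\theta,s}(X)\,ds .
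\]
The case $s_1<s_0$ is symmetric. Now $|g_i(\theta,s)|=1$ exactly when $s$ lies between $\langle\theta,U_i\rangle$ and $\langle\theta,\hat U_i\rangle$, up to endpoints. Hence \eqref{wt} shows that, for every $\theta$,
\begin{equation}\label{cross}
\int G(\theta,s)\,ds\le CT,\qquad\text{where}\quad G(\theta,s)=\frac1n\sum_{i:\,g_i(\theta,s)\ne0}w(X_i)\ell_{\theta,s}(X_i).
\end{equation}

\emph{Step 3: few observations can cross cheaply.} Fix $(\theta,s)$. The event $\ell_{\theta,s}(X)=0$ forces $\langle\theta,U\rangle=s$, so it is null. On each line parallel to $\theta$, the function $\ell_{\theta,s}$ is the distance to a closed interval, possibly empty. Thus $\{0<\ell_{\theta,s}\le a\}$ meets the line in length at most $2a$. Fubini's theorem on the shells $\{L\le1+\|x\|<2L\}$ gives
\[
\Pr\{w(X)\ell_{\theta,s}(X)\le a\}\le C\sum_{L=1,2,4,\dots}L^{-m-2\beta}\,L^{m-1}\,aL^{1+\beta}\le Ca .
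\]
Let $\Delta(\theta,s)$ be the Kolmogorov distance between the empirical and true laws of $w(X)\ell_{\theta,s}(X)$. Splitting the observations according to whether this variable exceeds $a$, we get $\bar g\le\Delta+Ca+G/a$ for every $a>0$. Therefore $\bar g^2\le2\Delta^2+CG$, and \eqref{cross} gives $e_X^2\le2\|\Delta\|^2+CT$.

By the DKW inequality, $E\exp(n\Delta(\theta,s)^2)\le3$. Jensen's inequality gives $E\exp(n\|\Delta\|^2)\le3$, and Markov's inequality finishes the proof.
\end{proof}

To bound $T$ we need a matching that moves points very little near the faces of $Q$, where $\varphi$ may be steep. We adapt the dyadic construction of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. For a large constant $C_0$, put
\[
\varepsilon=\frac{C_0(\log n)^m}{n},\quad J=\lceil\log_2(1/\varepsilon)\rceil,\quad\rho(t)=\min(t,1-t),\quad\eta(z)=\Big(\frac{\varepsilon}{\prod_l\rho(z_l)}\Big)^{1/m}.
\]

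\begin{lemma}\label{match}
Let $Z_1,\dots,Z_n$ be independent with law $\lambda$. There is a constant $C_1$ such that, with probability at least $1-1/n$, some permutation $\tau$ satisfies
\[
|h_{\tau(i),l}-Z_{il}|\le C_1J\eta(Z_i)\rho(Z_{il})
\]
for all $l\le m$ and all $i$ with $C_1J\eta(Z_i)\le1$.
\end{lemma}

\begin{proof}
For a dyadic interval $I$, let $\rel(I)=|I|/\sup_I\rho$. Each half $I'$ of $I$ satisfies $\rel(I)/2\le\rel(I')\le\rel(I)$. For a box $B=\prod I_l$, let $\rel(B)=\max_l\rel(I_l)$. Starting from $Q$, halve each box along a side that attains this maximum, and continue for $J$ generations. By induction, every side of every box satisfies $\rel(I_l)\ge\rel(B)/2$. For $y\in B$ this gives $\lambda(B)\ge(\rel(B)/2)^m\prod_l\rho(y_l)$, that is,
\begin{equation}\label{rel}
\rel(B)\le2\eta(y)\,(\lambda(B)/\varepsilon)^{1/m}.
\end{equation}
Also $|I_l|\le\rel(B)(\rho(y_l)+|I_l|)$, so
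\begin{equation}\label{side}
|I_l|\le2\rel(B)\rho(y_l)\quad\text{if }\rel(B)\le1/2 .
\end{equation}
Since $\operatorname{dist}(y_l,\partial I_l)\le\min(|I_l|,\rho(y_l))$, in all cases $\operatorname{dist}(y_l,\partial I_l)\le2\rel(B)\rho(y_l)$.

Call a probability measure $\nu$ balanced if $|\nu(B)-\lambda(B)|\le\sqrt{\varepsilon\lambda(B)}$ for all these boxes. There are at most $n$ of them, each of volume at least $\varepsilon/2$. For large $C_0$, the measure $\nu_n$ is balanced by \eqref{disc}. By Bernstein's inequality, so is the empirical measure of the $Z_i$ with probability at least $1-1/n$.

Let $\nu$ be balanced. For $k\le J$, let $\nu^{(k)}$ spread the mass $\nu(B)$ uniformly over each box $B$ of generation $k$, so that $\nu^{(0)}=\lambda$. Put $\nu^{(J+1)}=\nu$. Couple $\nu^{(k)}$ and $\nu^{(k+1)}$ within each box of generation $k$: by the increasing rearrangement along the halved side if $k<J$, and arbitrarily if $k=J$. We claim that there is $c_0>0$ such that points $y,y'$ coupled in one step, taken in either order, satisfy
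\begin{equation}\label{step}
|y_l'-y_l|\le C\eta(y)\rho(y_l)\quad\text{for all }l,\qquad\text{provided }\eta(y)\le c_0 .
\end{equation}

Let $B$ be their common box. If $\lambda(B)\le100\varepsilon$, the claim follows from \eqref{rel} and \eqref{side}. Otherwise $k<J$, and balance shows that each half of $B$ carries a fraction of $\nu(B)$ within $\sqrt{\varepsilon/\lambda(B)}\le1/10$ of $1/2$. The rearrangement and its inverse are then piecewise linear, fix the endpoints of the halved side $I_l$, and have slopes within $C\sqrt{\varepsilon/\lambda(B)}$ of one. Hence
\[
|y_l'-y_l|\le C\sqrt{\varepsilon/\lambda(B)}\,\operatorname{dist}(y_l,\partial I_l)\le C(\varepsilon/\lambda(B))^{1/2-1/m}\eta(y)\rho(y_l).
\]
Since $m\ge2$, this proves \eqref{step}.

Glue these couplings into a chain of $2J+2$ steps, from the empirical measure of the $Z_i$ through $\lambda$ to $\nu_n$. Suppose that the chain starts at a point $z$ with $C_1J\eta(z)\le1$, where $C_1$ is large. Induction with \eqref{step} shows that each $\rho(y_l)$ stays within a factor $2$ of $\rho(z_l)$ along the chain, and therefore $\eta(y)\le2\eta(z)$. The total displacement in coordinate $l$ is thus at most $C_1J\eta(z)\rho(z_l)$. The coupling of the two ends is $1/n$ times a doubly stochastic matrix. By Birkhoff's theorem, its support contains a permutation.
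\end{proof}

The next proof uses Marton's conditioning argument \cite{Mar} with a coordinatewise coupling, as in Talagrand \cite{Tal}. The displacement in each coordinate is controlled by a quantity that does not depend on that coordinate. This allows us to integrate the curvature of $\varphi$ without a pointwise bound on it.

\begin{lemma}\label{conc}
For $t>0$, we have $\Pr\{T>C(\delta_{n,m}^2+t/n)\}\le e^{-t}$.
\end{lemma}

\begin{proof}
\emph{Step 1: two convexity estimates.} Let $\mathbf e_l$ be the $l$th unit vector. For $a\ge0$ put
\[
M_l(z,a)=\sup\big\{\bar D(z,z+r\mathbf e_l):|r|\le a\sqrt{\rho(z_l)}+a^2\big\}.
\]
For almost every choice of the other coordinates of $z$,
\begin{equation}\label{oned}
\int_0^1M_l(z,a)\,dz_l\le Ca^2 .
\end{equation}
To see this, let $\phi$ be the restriction of $\varphi$ to the line, and let $\phi''$ be its second derivative as a measure. The set $\{\rho(z_l)<16a^2\}$ contributes at most $32a^2$. Elsewhere $|r|\le2a\sqrt{\rho(z_l)}\le\rho(z_l)/2$, and
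\[
M_l(z,a)\le2a\sqrt{\rho(z_l)}\;\phi''\big\{y:|y-z_l|\le2a\sqrt{\rho(z_l)}\big\}.
\]
For such $y$ we have $\rho(z_l)\le2\rho(y)$. By Fubini's theorem, the remaining contribution is at most
\[
16a^2\int_{(0,1)}\rho(y)\,\phi''(dy)=16a^2\{\phi(0)+\phi(1)-2\phi(1/2)\}\le Ca^2 .
\]

Next, since $D\ge0$,
\[
D(u,h)\le D(u,h)+D(u,2u-h)=\varphi(h)+\varphi(2u-h)-2\varphi(u)\le D(z,h)+D(z,2u-h).
\]
By convexity, $D(z,z+\xi)\le m^{-1}\sum_lD(z,z+m\xi_l\mathbf e_l)$. Hence, if $|u_l-z_l|$ and $|h_l-z_l|$ are at most $a_l\sqrt{\rho(z_l)}+a_l^2$ for every $l$, then
\begin{equation}\label{tri}
\bar D(u,h)\le2\sum_lM_l(z,3ma_l).
\end{equation}

\emph{Step 2: coupling.} Suppose that $\mathcal E=\{T>x\}\subseteq Q^n$ has positive probability, and let $Z\sim\lambda^n$. Order the $nm$ coordinates. Construct $W\sim\lambda^n(\cdot\mid\mathcal E)$ recursively by $W_{il}=F_{il}^{-1}(Z_{il})$, where $F_{il}$ is the conditional distribution function given the earlier coordinates of $W$. Let $\mathcal K_{il}$ be the Kullback--Leibler divergence of $F_{il}$ from the uniform law. It depends only on earlier coordinates of $Z$, and the chain rule gives
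\[
\sum_{i,l}E\mathcal K_{il}=\log(1/\Pr(\mathcal E)).
\]
The interval $[0,W_{il}]$ has masses $Z_{il}$ and $W_{il}$ under these two laws. The divergence dominates the squared Hellinger distance, so
\[
\big(\sqrt{Z_{il}}-\sqrt{W_{il}}\big)^2+\big(\sqrt{1-Z_{il}}-\sqrt{1-W_{il}}\big)^2\le\mathcal K_{il}.
\]
Thus $|W_{il}-Z_{il}|\le2\sqrt{\mathcal K_{il}\,\rho(Z_{il})}+\mathcal K_{il}$.

\emph{Step 3: integration.} Put
\[
\alpha_l(z)=\min\Big\{1,\;C_1J\Big(\frac{\varepsilon}{\prod_{k\ne l}\rho(z_k)}\Big)^{1/m}\Big\}.
\]
Since $\rho^{1-1/m}\le\rho^{1/2}$, the displacement in Lemma~\ref{match} is at most $\alpha_l(Z_i)\sqrt{\rho(Z_{il})}$ whenever $C_1J\eta(Z_i)\le1$. Direct integration bounds $\int\alpha_l^2\,d\lambda$ by $CJ^2\varepsilon^{2/m}$ if $m\ge3$, and by $CJ^3\varepsilon$ if $m=2$. It also gives $\lambda\{C_1J\eta>1\}\le CJ^{2m-1}\varepsilon$. All these quantities are at most $C\delta_{n,m}^2$.

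The variable $a_{il}=\alpha_l(Z_i)+2\sqrt{\mathcal K_{il}}$ does not depend on $Z_{il}$. Therefore \eqref{oned} yields $EM_l(Z_i,3ma_{il})\le CEa_{il}^2$. Bound $T(W)$ by means of the permutation that Lemma~\ref{match} provides for $Z$. Use \eqref{tri} where that lemma applies, and $\bar D\le1$ otherwise. We obtain
\[
x\le ET(W)\le\frac1n+\lambda\{C_1J\eta>1\}+\frac2n\sum_{i,l}EM_l(Z_i,3ma_{il})\le C\delta_{n,m}^2+\frac Cn\log\frac1{\Pr(\mathcal E)},
\]
which proves the lemma.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{t1}}]
We first treat the denominators. Write $\omega^{1/2}=\|\Gamma\|/v$ and $\hat\omega^{1/2}=\|\hat\Gamma\|/v_n$. Here $v>0$ depends only on $d$ and $q$, and $v_n$ depends only on the grids. The discrepancy of a point set over convex subsets of $[0,1]^m$ is at most a constant times the $m$th root of its discrepancy over boxes \cite[Chapter 2, Theorem 1.6]{KN}. Applied to intersections of two half-spaces, this gives $|v_n-v|\le C\delta_{n,\bar d}$. Hence
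\begin{equation}\label{norm}
|\hat\omega^{1/2}-\omega^{1/2}|\le C\|\hat\Gamma-\Gamma\|+C\delta_{n,\bar d}\,\omega^{1/2}.
\end{equation}

(a) For a variable $X$ of dimension $m$, we claim that
\begin{equation}\label{rank}
\Pr\big\{e_X>C(\delta_{n,m}+\sqrt{t/n})\big\}\le4e^{-t}.
\end{equation}
For $m\ge2$ this follows from Lemmas~\ref{gap} and~\ref{conc}. For $m=1$, the $U_i$ and the $\hat U_i$ are in the same order. Thus $\bar g$ is at most $1/n$ plus the Kolmogorov distance between the empirical law of the $U_i$ and $\lambda$, and the DKW inequality applies. Combining \eqref{rank} for $X$ and $Y$ with Lemma~\ref{red} and \eqref{norm} gives \eqref{deva}.

(b) Fix $\eta>0$. By Lemma~\ref{cpt} for vectors and \eqref{rank} for scalars, $e_X+e_Y\le\eta$ outside an event of probability $C_\eta\exp(-c_\eta n)$. Lemma~\ref{red} and \eqref{norm} then bound the error by
\[
C\sqrt{t/n}+C\big(\sqrt{A\eta}+\delta_{n,\bar d}\big)\omega^{1/2}.
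\]
Taking $\eta$ small and $n$ large gives \eqref{devb}.

(c) Take $\epsilon=1/10$ and $t=c_1n^{1-\kappa}$ with $c_1$ small. In the first case $\delta_{n,\bar d}=o(n^{-\kappa/2})$. In both cases, Condition~1 shows that the error bound is at most $\omega_j^{1/2}/4$ for $j\in\cD$ and large $n$. Then $\hat\omega_j\ge9\omega_j/16\ge cn^{-\kappa}$. A union bound over $\cD$ gives \eqref{sure}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of \eqref{null} and Theorem~\ref{t2}}]
Under independence, the two grids are paired by a uniform permutation. Lemma~\ref{perm} gives $\Pr(\|\hat\Gamma\|>8\sqrt{t/n})\le e^{-t}$, which is \eqref{null}. Thus the relevant inequality \eqref{deva} or \eqref{devb} holds for all $j\le p$.

Take $t=c_1n^{1-\kappa}$ with $c_1$ small. Outside an event of probability $Cpe^{-t}$, every $j$ satisfies
\[
|\hat\omega_j^{1/2}-\omega_j^{1/2}|\le\tfrac1{10}\omega_j^{1/2}+\tfrac1{10}(cn^{-\kappa})^{1/2},
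\]
and the first term on the right can be omitted under Condition 2(a). Both conclusions follow.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{t3}(a)}]
Let $\mathbb P_0$ be the law of the sample when all variables are independent and uniform. Some $j$ has $\mathbb P_0(j\in\tilde\cD)\le k/p$. Define $\mathbb P_j$ by giving $(X_j,Y)$ the law of Example~\ref{ex1} with $\vartheta^2=2cn^{-\kappa}/\omega_*$, and leaving the other predictors independent. Then $\cD=\{j\}$, and the conditions hold with $A=1/\omega_*$. The second moments of $d\mathbb P_j/d\mathbb P_0$ under $\mathbb P_0$ and of $d\mathbb P_0/d\mathbb P_j$ under $\mathbb P_j$ are $(1+\vartheta^2)^n$ and $(1-\vartheta^2)^{-n}$. By Cauchy--Schwarz,
\[
\mathbb P_j(j\in\tilde\cD)^2\le(1+\vartheta^2)^nk/p,\qquad(1-k/p)^2\le(1-\vartheta^2)^{-n}\,\mathbb P_j(j\notin\tilde\cD).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{t3}(b)}]
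Use Example~\ref{ex2} with $1/r=\lfloor c_2n^{\kappa/2}\rfloor$, where $c_2$ is chosen below. Then $X$ has density $f$ and $Y$ is uniform, so $V=Y$. The label of the cell containing $X$ is uniform and independent of $Y$.

Fix an integer $M$ with $M(\kappa d/2-1)>1$. Draw the parameters independently over the cells as $(a_k,b_k)=(j_k/(2M),(-1)^{j_k})$, where $j_k\sim\mathrm{Bin}(M,1/2)$. For any function $g$, the mean $E[b_kg(a_k)]$ is a nonzero multiple of an $M$th finite difference of $g$. Since the $M$th derivative of $(1+a)^{1/d}$ has no zero,
\begin{equation}\label{mom}
E[b_ka_k^l]=0\quad(0\le l<M),\qquad \mu_M:=E[b_k(1+a_k)^{1/d}]\ne0 .
\end{equation}

\emph{The population score.} Consider the map that is the increasing radial rearrangement of $f$ to Lebesgue measure on each ball $A_0\cup A_1$, and the identity elsewhere. It pushes $f$ to $\lambda$. It is Lipschitz, with a symmetric nonnegative definite Jacobian almost everywhere, so it is the rank map. On $A_0$ it sends $\xi$ to $(1+a_k)^{1/d}\xi$. The covariance of the first coordinates of $U$ and $V$ is therefore
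\[
\frac r4\int_{A_0}|\xi_1|\,d\xi\cdot\frac1N\sum_kb_k(1+a_k)^{1/d}.
\]
The inner product of $\Phi(u)$ with the function $(\theta,s)\mapsto\theta_1$ is a nonzero multiple of $u_1$. Hence this covariance is at most $C\|\Gamma\|$ in absolute value. By the law of large numbers, $\omega^{1/2}\ge|\mu_M|r/C$ with prior probability tending to one. For small $c_2$ this gives $\omega\ge2cn^{-\kappa}$.

\emph{The empirical score.} Let $F$ be the event that no cell contains more than $M$ observations. For all parameter values, $\Pr(F^c)\le n(n/N)^M\to0$. We now work under the joint law of the parameters and the sample.

Given $X_1,\dots,X_n$, the responses in different cells are independent. On $F$, each $Y_i$ is also conditionally uniform. Indeed, if $X_i$ lies in cell $k$, the coefficient of $\sg(y_1)$ in the conditional density of $Y_i$ is proportional to the prior mean of $b_k\prod_{i'}f(X_{i'})$. The product runs over the other observations in the cell. It is a polynomial in $a_k$ of degree less than $M$, so this mean vanishes by \eqref{mom}.

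Let $x_i$ be $\Phi(\hat U_i)$ centered at its sample mean, and let $I$ be the set of observations that share their cell with another. Then
\[
\hat\Gamma=\frac1n\sum_ix_i\otimes(\Phi(Y_i)-E\Phi(Y))+\frac1n\sum_{i\in I}x_i\otimes g_i'+\frac1n\sum_{i\notin I}x_i\otimes g_i'=:S_1+S_2+S_3 .
\]
Only pairs in the same cell contribute to $E[\|S_1\|^2\one_F]$, which is therefore at most $M/n$.

The set $I$ is independent of the responses and is uniform given its size. Also $E|I|/n\le n/N$, and $Ee_Y\le C\delta_{n,q}$ by \eqref{rank}. We have $\|S_2\|\le\|n^{-1}\sum_{i\in I}|g_i'|\,\|$. Given $|I|$ and the responses, the sum is hypergeometric at each $(\theta,s)$, with variance at most $n$. Hence the conditional mean of $\|S_2\|^2$ is at most $(|I|e_Y/n)^2+1/n$.

For $S_3$, condition on all the $X_i$, on $(Y_i)_{i\in I}$ and on the unordered set of the other responses. On $F$, the $g_i'$ with $i\notin I$ are uniformly permuted. Since $\sum_ix_i=0$, Lemma~\ref{perm} bounds the conditional mean of $\|S_3\|$ by
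\[
\sqrt{2/n}+\frac{\min(|I|,n-|I|)}{n-|I|}\,e_Y\le\sqrt{2/n}+\frac{2|I|}{n}e_Y
\]
when $|I|<n$; otherwise $S_3=0$. Altogether,
\[
E[\|\hat\Gamma\|\one_F]\le Cr_n,\qquad r_n=n^{-1/2}+(n/N)\delta_{n,q}.
\]
By Markov's inequality, this bound holds with $2C$ for a set of parameters of prior probability at least $1/2$. For large $n$ we can thus fix parameters that satisfy both this bound and $\omega\ge2cn^{-\kappa}$. For them, $\hat\omega=O_P(r_n^2)$.

Finally, $n^{-1/2}=o(r)$ and $(n/N)\delta_{n,q}\le r(n/N)^{1-1/d}(\log n)^3=o(r)$. Hence $r_n^2=o(n^{-\kappa})$. If $q=1$, then $r_n=O(n^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{t3}(c)}]
In Example~\ref{ex3} we have $X=k\mathbf e_1/N+a(\zeta_k+aU)$, where $k$ attains the maximum. The law $P_\zeta$ of $(X,Y)$ is thus absolutely continuous with bounded support. Since $U=\nabla\varphi^*(X)$, the rank of $X$ is $U$. Hence $\omega=\omega_0:=\omega_*/4$. The product $P_{\zeta,0}$ of the marginals is obtained by making $(U,Y)$ uniform.

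Let the $\zeta_k$ be independent and uniform. Put $k_i=\lceil NU_{i1}\rceil$, which is the maximizing index when $a=0$. The $k_i$ are distinct with probability at least $1-n^2/N$. For fixed $N$, they all remain the maximizers with probability $1-o(1)$ as $a\to0$. Given the $(U_i,Y_i)$ with distinct $k_i$, replacing every $\zeta_{k_i}+aU_i$ by $\zeta_{k_i}$ changes the joint law by at most $nda$ in total variation.

Therefore both mixtures $E_\zeta P_\zeta^n$ and $E_\zeta P_{\zeta,0}^n$ are within $n^2/N+o(1)$ of the law of $(k_i\mathbf e_1/N+a\zeta_{k_i},Y_i)_{i\le n}$. This law is the same in the two cases, because $U_{i1}$ and $Y_i$ are independent and uniform in both. Choose $N$ large and then $a$ small, so that $E_\zeta[P_\zeta^n(S)-P_{\zeta,0}^n(S)]\le\epsilon$. Some value of $\zeta$ then has the required property.
\end{proof}

\end{document}
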